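\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,float,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ho}{H_{\mathrm{odd}}}
\newcommand{\He}{H_{\mathrm{even}}}
\newcommand{\Top}{\mathrm{TopMean}}
\DeclareMathOperator{\im}{Im}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Optimal Quantum Testers for Similar Means\\ at High Accuracy and Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing similar means is the task of deciding whether the means of $m$ distributions fit in an interval of relative length $\gamma$, or whether the collection is $\epsilon$-far from this property. Gao, Xu, Zheng and Li gave bounded-error quantum testers with $\tilde O(1/\epsilon)$ queries in the query model and $\tilde O(\sqrt m/\epsilon)$ queries in the sampling model. We improve both testers and prove matching lower bounds, with no logarithmic loss and for every failure probability $\delta$. For $\gamma$ bounded away from $1$, the complexity in the query model is $\Theta(\log(1/\delta)/\epsilon)$. In the sampling model it is
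\[
\Theta\left(\frac{\sqrt{m\log(1/\delta)}+\log(1/\delta)}{\epsilon}\right)
\]
whenever $\epsilon\le c\gamma/(\log\log m)^2$. The upper bounds hold for all parameters, and the lower bounds hold even for oracles without unknown garbage. For fixed $\gamma$ and $\delta$, the threshold $(\log\log m)^{-2}$ is sharp up to a constant factor: above it, $o(\sqrt m/\epsilon)$ queries suffice.
\end{abstract}

\section{Introduction}

A quantum computer that can run a sampling procedure coherently, and reverse it, often needs far fewer runs than a classical statistician needs samples. Amplitude estimation \cite{BHMT02} is the basic example. In distribution testing, such savings are known for uniformity and closeness \cite{BHH11,GL20,CKO25}, which concern one or two distributions.

Levi, Ron and Rubinfeld began the study of properties of a whole collection of distributions \cite{LRR13}, and introduced the following problem \cite{LRR14}. A collection $\mathcal D=(D_1,\dots,D_m)$ on $\{0,\dots,n\}$ has \emph{$\gamma$-similar means} if one interval of length $\gamma n$ contains all its means. It is \emph{$\epsilon$-far} if $\frac1m\sum_i\|D_i-D_i^*\|_1>\epsilon$ for every collection $\mathcal D^*$ with $\gamma$-similar means. A tester must accept in the first case and reject in the second, with failure probability at most $\delta$. In the query model the tester picks the distribution to be sampled, and $\tilde\Theta(1/\epsilon^2)$ classical samples are needed for constant $\delta$. In the sampling model the distribution is picked at random, and the classical complexity grows as $m^{1-\mathrm{poly}(\epsilon)}$.

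Gao, Xu, Zheng and Li \cite{GXZL26} gave the first quantum testers. For $\delta=1/3$ they use $\tilde O(1/\epsilon)$ and $\tilde O(\sqrt m/\epsilon)$ queries in the two models. That paper proves a lower bound $\Omega(1/\epsilon)$, states a lower bound $\Omega(m^{1/3}+m^{1/4}/\epsilon)$ for the sampling model, and leaves the dependence on $m$ open. The intended far instance in the proof of the latter bound consists of $m$ identical distributions, so we do not use that bound.

Senge's report \cite[Section 10.18.5]{Sen26} also suspects a gap in that proof, and announces a sampling-model lower bound obtained by matching moments of coins. We have seen only a partial summary of it, and we claim no priority for the fact that the exponent of $m$ tends to $1/2$ as $\epsilon\to0$. That fact also follows from \cite{LRR14} by sample-to-query lifting \cite{CWZ25}. Kayal, Magniez, Sen and Szab\'o \cite{KMSS26} developed quantum moment matching for symmetric properties of strings at constant error.

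The failure probability can be lowered by majority voting, at the price of a factor $\log(1/\delta)$. This price is unavoidable for phase estimation \cite{MdW23} and quantum $\ell_2$-closeness testing \cite{LW26}, but avoidable for classical identity testing \cite{DGPP18}. The lower bounds of \cite{MdW23,LW26} use one-parameter families of oracles, and Liu and Wang \cite{LW26} ask for a method that handles priors over oracles. We need such a method for the following question.
\begin{center}
\emph{What is the optimal joint dependence on $m$, $\epsilon$ and $\delta$ for testing similar means?}
\end{center}

We use the access models of \cite{GXZL26}. Put $\ket{\Psi_i}=\sum_{j=0}^n\sqrt{D_i(j)}\ket j\ket{\varphi_{i,j}}$, where for each $i$ the garbage states $\ket{\varphi_{i,j}}$ are orthonormal and otherwise arbitrary.

\begin{definition}[Quantum query access]
The tester may call a unitary $O_A$ with $O_A\ket i\ket{\vec0}=\ket i\ket{\Psi_i}$ for all $i\in[m]$.
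\end{definition}

\begin{definition}[Quantum sampling access]
The tester may call a unitary $O_B$ with $O_B\ket{\vec0}=m^{-1/2}\sum_{i=1}^m\ket i\ket{\Psi_i}$.
\end{definition}

Inverse and controlled calls are allowed, and a tester must be correct for every oracle of the stated form. Let $Q_A$ and $Q_B$ be the optimal numbers of queries. Throughout, $m\ge2$, $n\ge1$, $\gamma\in[0,1)$, $\epsilon\in(0,1)$, $\delta\in(0,1/3]$, and
\[
L=\ln(1/\delta),\qquad M=16+m/L.
\]
The lower bounds assume $\gamma\le\gamma_0$ for an arbitrary constant $\gamma_0<1$, and $\epsilon\le\epsilon_0$. Their constants, including $\epsilon_0$, depend only on $\gamma_0$. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering
\caption{Quantum complexities with failure probability $\delta$, where $L=\ln(1/\delta)$}\label{tab}
\renewcommand{\arraystretch}{1.5}
{\small
\begin{tabular}{llll}
\hline
&&\cite{GXZL26}&This work\\\hline
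Query model&Upper bound&$L\cdot\tilde O(1/\epsilon)$&$O(L/\epsilon)$ (Theorem~\ref{thm:Aup})\\
&Lower bound&$\Omega(1/\epsilon)$&$\Omega(L/\epsilon)$ (Theorem~\ref{thm:Alow})\\
Sampling model&Upper bound&$L\cdot\tilde O(\sqrt m/\epsilon)$&$O((\sqrt{mL}+L)/\epsilon)$ (Theorem~\ref{thm:Bup})\\
&Lower bound&$\Omega(m^{1/3}+m^{1/4}/\epsilon)$, stated&$\Omega((\sqrt{mL}+L)/\epsilon)$ (Theorem~\ref{thm:Blow})\\\hline
\end{tabular}\\[1mm]
Note: the earlier upper bounds include majority voting. The last entry requires $\epsilon\le c\gamma/(\ln\ln M)^2$.}
\end{table}

\medskip\noindent\textbf{Results for quantum query access.}
We prove $Q_A=\Theta(L/\epsilon)$. In particular, the logarithmic factors of \cite{GXZL26} can all be removed.

\medskip\noindent\textbf{Results for quantum sampling access.}
Our main result is that, for a constant $c>0$,
\begin{equation}\label{eq:main}
Q_B=\Theta\left(\frac{\sqrt{mL}+L}{\epsilon}\right)\qquad\text{whenever }\epsilon\le\frac{c\gamma}{(\ln\ln M)^2}.
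\end{equation}
At constant error this is $\Theta(\sqrt m/\epsilon)$. At error $2^{-m}$ it is $\Theta(m/\epsilon)$, whereas majority voting gives $\tilde O(m^{3/2}/\epsilon)$.

For fixed $\gamma\in(0,1)$ we also describe the remaining accuracies. By Theorems~\ref{thm:coarse} and~\ref{thm:Blow}, for all $m,n,\delta$ and all $\epsilon$ below a constant,
\begin{equation}\label{eq:all}
Q_B=\Theta\left(\frac{\sqrt{mL}\;M^{-2^{-\Theta(1/\sqrt\epsilon)}}+L}{\epsilon}\right).
\end{equation}
Here the constants depend only on $\gamma$, and the inner constant differs between the upper and the lower bound. When $\epsilon\ge C/(\ln\ln M)^2$ for a large enough $C$, the power of $M$ in \eqref{eq:all} is at most $e^{-\sqrt{\ln M}}$. So for fixed $\gamma$, the condition in \eqref{eq:main} cannot be relaxed by more than a constant factor.

\medskip\noindent\textbf{Techniques and their sources.}
Both testers look for a witness among truncated means, at scales whose costs decrease geometrically. This refines the bucketing of \cite{LRR14,GXZL26}. In the sampling model we estimate many means at once by Jordan's method \cite{Jor05}, as in multidimensional amplitude estimation \cite{vA21}, and discard atypical grid points as in \cite{CHJ22}. We also run all repetitions in a single superposition, where their phases largely cancel.

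For the lower bound in \eqref{eq:main}, we draw coins from the spectral measure of a five-diagonal unitary (compare \cite{CMV03}) that depends on one parameter. We purify this prior, as in the compressed oracle method \cite{Zha19}, and bound the rejection probability at complex values of the parameter. The exponential weights in that bound are in the spirit of \cite{CT73,Spa08}, and their doubly exponential profile follows the multi-collision recursion of Liu and Zhandry \cite{LZ19}.

\section{Preliminaries}

\subsection{Notations}
Let $X_i=j/n$ with $j\sim D_i$, and let $\mu_i=\E X_i\in[0,1]$. From now on, means are normalized in this way. Put $X_i^+=X_i$, $X_i^-=1-X_i$ and $(t)_+=\max\{t,0\}$. The imaginary unit is $\ii$, and $\im U=(U-U^\dagger)/(2\ii)$. Unmarked norms are Euclidean or operator norms. We use the Chernoff and Hoeffding bounds also for sampling without replacement \cite{Hoe63}.

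\subsection{Testing Similar Means}
The next lemma supplies the witnesses that our testers search for. Its first step is a version of \cite[Lemma 2]{LRR14}.

\begin{lemma}\label{lem:witness}
Let $\mathcal D$ be $\epsilon$-far and let $\eta=\epsilon/200$. There are $y^+,y^-$ with $y^++y^-=1+\gamma+\epsilon/16$ such that the following holds for each sign. For some integers $a,b\ge0$ with $2^{a+b}\eta\le1$, at least $2^{-3(a+b)/2}m$ indices $i$ satisfy
\begin{equation}\label{eq:witness}
\E\min\{X_i^\pm,2^{-a}\}\ge y^\pm+(2^b-1)\eta.
\end{equation}
\end{lemma}

\begin{proof}
For $y\ge0$, let $d_i^\pm(y)$ be the least total variation distance by which $D_i$ must change to achieve $\E X_i^\pm\le y$. Let $G^\pm(y)=\frac1m\sum_id_i^\pm(y)$. These functions are continuous, being values of linear programs, and they vanish for $y\ge1$.

For $y\in[\gamma,1]$, moving all means into $[y-\gamma,y]$ costs $2G^+(y)+2G^-(1+\gamma-y)$ in average $\ell_1$ distance, and this exceeds $\epsilon$. The first term vanishes at $y=1$ and the second at $y=\gamma$. By continuity there are $y^+,y^-$ with sum $1+\gamma$ and $G^+(y^+)=G^-(y^-)>\epsilon/4$.

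One of these two numbers, say $y^+$, is at least $1/2$. Mixing a distribution of mean at most $y^++\epsilon/16$ with the point mass at $0$, with weight $\epsilon/8$, gives mean at most $y^+$. Hence $G^+(y^++\epsilon/16)>\epsilon/8$, and we increase $y^+$ by $\epsilon/16$. Now the sum is as required and $G^\pm(y^\pm)>\epsilon/8$. Both numbers are therefore below $1$, so both exceed $\epsilon/16>\eta$.

Fix a sign and drop it from the notation. Put $\mu_{i,a}=\E\min\{X_i,2^{-a}\}$. If $\E X_i>y$, move mass to $0$, largest values first, until the mean is $y$. Let $p$ be the mass moved, and let $t>0$ be the smallest value from which mass was moved. Then $\E\min\{X_i,t\}=y+pt$. For the $a$ with $2^{-a-1}<t\le2^{-a}$ we get $d_i(y)\le p\le2^{a+1}(\mu_{i,a}-y)$. Thus for every $i$,
\[
d_i(y)\le\sum_{a\ge0}2^{a+1}(\mu_{i,a}-y)_+\le2\eta\sum_{a,b\ge0}2^{a+b}\,\mathbf 1\bigl[\mu_{i,a}\ge y+(2^b-1)\eta\bigr].
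\]
Let $\rho_{a,b}$ be the fraction of indices that satisfy \eqref{eq:witness}. Averaging over $i$ gives $\sum_{a,b}2^{a+b}\rho_{a,b}>\epsilon/(16\eta)=12.5$. Since $\sum_{a,b}2^{-(a+b)/2}<12$, some pair has $\rho_{a,b}\ge2^{-3(a+b)/2}$. For that pair, \eqref{eq:witness} and $y\ge\eta$ imply $2^{-a}\ge2^b\eta$.
\end{proof}

For the lower bounds we need a sufficient condition for being far.

\begin{lemma}\label{lem:far}
Suppose that at least $\zeta m$ means are at most $(1-\gamma)/2$, and at least $\zeta m$ means are at least $(1+\gamma)/2+\Delta$. If $2\zeta\Delta>\epsilon$, then $\mathcal D$ is $\epsilon$-far.
\end{lemma}

\begin{proof}
Form $\lceil\zeta m\rceil$ disjoint pairs, each with one low and one high mean. In each pair the two means must move by at least $\Delta$ in total. Moving a mean by $t$ costs at least $2t$ in $\ell_1$ distance.
\end{proof}

\subsection{Quantum Subroutines}
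Calls to a unitary include inverse and controlled calls.

\begin{lemma}[\cite{BHMT02}]\label{lem:bhmt}
Let $U$ be a unitary, $P$ a known projector and $p=\|PU\ket{\vec0}\|^2$.
\begin{enumerate}
\item[(a)] For $\beta\in(0,1]$ and $\xi\in(0,1/2)$, one can estimate $p$ within $\beta$, with failure probability at most $\xi$, using $O(\log(1/\xi)/\beta)$ calls to $U$.
\item[(b)] If $p>0$ is known, a unitary circuit with $O(1/\sqrt p)$ calls to $U$ prepares $PU\ket{\vec0}/\sqrt p$ exactly. Its sequence of calls depends only on $p$.
\item[(c)] Measuring $(2K+1)^{-1/2}\sum_{x=-K}^Ke^{\ii x\theta}\ket x$ in the Fourier basis determines $\theta$ modulo $2\pi$ within $2\pi/(2K+1)$, with probability at least $8/\pi^2>3/4$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Quantile estimation, Theorem 3.4 of \cite{Ham21}]\label{lem:quantile}
Let a real random variable $Y$ be obtained by measuring $U\ket{\vec0}$, and let $Q(p)=\sup\{x:\Pr[Y\ge x]\ge p\}$. Given $p\in(0,1)$, one can output a number in $[Q(p),Q(c_0p)]$ with probability at least $1-\delta$, using $O(L/\sqrt p)$ calls to $U$. Here $c_0\in(0,1)$ is a universal constant.
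\end{lemma}

\begin{lemma}[Hamiltonian simulation \cite{LC19,GSLW19}]\label{lem:sim}
Let $U$ be a unitary whose block $A=(\bra{\vec0}\otimes I)U(\ket{\vec0}\otimes I)$ is Hermitian. For $t\ge0$ and $\xi\in(0,1/2)$, a circuit with $O(t+\log(1/\xi))$ calls to $U$ maps every state $\ket{\vec0}\ket\phi$ to within distance $\xi$ of $\ket{\vec0}e^{\ii tA}\ket\phi$.
\end{lemma}

\section{Results for Quantum Query Access Model}

We first reduce testing to an estimation problem. The reduction serves both models. We then solve that problem with query access, and show that the resulting tester is optimal.

\subsection{Upper Bound}

\begin{definition}\label{def:top}
Let $f:\{0,\dots,n\}\to[0,1]$ and $\beta,\rho\in(0,1]$. Put $p_i=\E_{j\sim D_i}f(j)$, and let $p^{(\rho)}$ be the $\lceil\rho m\rceil$-th largest of $p_1,\dots,p_m$. The problem $\Top(f,\beta,\rho,\delta)$ is to output $v$ such that, with probability at least $1-\delta$,
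\[
p^{(\rho)}-\beta\le v\le\max_ip_i+\beta.
\]
\end{definition}

\begin{algorithm}[H]
\caption{Testing similar means from $\Top$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\eta\gets\epsilon/200$.
\FOR{each sign $\pm$ and all integers $a,b\ge0$ with $2^{a+b}\eta\le1$}
\STATE Let $s=a+b$, and let $f$ map a sample to $\min\{2^aX^\pm,1\}$.
\STATE $v\gets\Top(f,\;2^{s-1}\eta,\;2^{-3s/2},\;2^{-s}\delta/8)$.
\STATE $e^\pm_{a,b}\gets2^{-a}(v-2^{s-1}\eta)$.
\ENDFOR
\STATE \textbf{Reject} if $\max_{a,b}e^+_{a,b}+\max_{a,b}e^-_{a,b}>1+\gamma$. Otherwise \textbf{accept}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reduction}
Let $\Phi(L)$ be either $L$ or $\sqrt{mL}+L$. Suppose that $\Top(f,\beta,\rho,\delta)$ can always be solved with $O\bigl(\Phi(L)\log^2(2/\rho)/(\beta\sqrt\rho)\bigr)$ queries. Then Algorithm~\ref{alg:main} tests $\gamma$-similar means with failure probability at most $\delta$, using $O(\Phi(L)/\epsilon)$ queries.
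\end{lemma}

\begin{proof}
\textbf{Correctness.} The failure probabilities of the calls sum to at most $2\sum_{a,b}2^{-a-b}\delta/8=\delta$. Assume that no call fails. Then $e^\pm_{a,b}\le\max_i\E\min\{X_i^\pm,2^{-a}\}\le\max_i\E X_i^\pm$. The sum in the last step is thus at most $1+\max_i\mu_i-\min_i\mu_i$, so a collection with $\gamma$-similar means is accepted.

If $\mathcal D$ is $\epsilon$-far, take for each sign the pair $(a,b)$ of Lemma~\ref{lem:witness}. It gives $e^\pm_{a,b}\ge y^\pm+(2^b-1)\eta-2^b\eta=y^\pm-\eta$. The sum is at least $1+\gamma+\epsilon/16-\epsilon/100$, and the algorithm rejects.

\textbf{Complexity.} At most $2(s+1)$ calls have $a+b=s$. Each has $\ln(8\cdot2^s/\delta)=O((s+1)L)$ and $1/(\beta\sqrt\rho)=O(2^{-s/4}/\epsilon)$. The total is
\[
O\Bigl(\frac{\Phi(L)}\epsilon\sum_{s\ge0}(s+1)^42^{-s/4}\Bigr)=O\Bigl(\frac{\Phi(L)}\epsilon\Bigr).\qedhere
\]
\end{proof}

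\begin{theorem}\label{thm:Aup}
For all parameters, $Q_A=O(L/\epsilon)$, with an absolute constant.
\end{theorem}

\begin{proof}
We solve $\Top(f,\beta,\rho,\delta)$. One query followed by a rotation controlled on $j$ produces a qubit that equals $1$ with probability $p_i$. Let $Y$ be the result of choosing $i$ uniformly and estimating $p_i$ within $\beta$ by Lemma~\ref{lem:bhmt}(a), with $\xi=c_0\rho/4$. With measurements deferred, $Y$ is generated by a unitary that makes $O(\log(2/\rho)/\beta)$ queries. We have
\[
\Pr[Y\ge p^{(\rho)}-\beta]\ge\rho/2,\qquad\Pr[Y>\max_ip_i+\beta]<c_0\rho/2.
\]
Hence Lemma~\ref{lem:quantile} with $p=\rho/2$ solves the problem with $O(L\log(2/\rho)/(\beta\sqrt\rho))$ queries. Now apply Lemma~\ref{lem:reduction}.
\end{proof}

\subsection{Lower Bound}\label{sec:Alow}

The bound of this subsection is of the same kind as those in \cite{MdW23,LW26}. We derive it from Hadamard's three-circles theorem, in a form that also applies to the sampling model.

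\begin{lemma}\label{lem:circles}
For every entire function $F$ and every $\sigma>0$,
\[
|F(\sigma)|^2\le\max_{s\in[-\sigma,0]}|F(s)|\cdot\max_{s\in\mathbb C,\,|s|\le9\sigma}|F(s)|.
\]
\end{lemma}

\begin{proof}
Put $s(z)=\frac\sigma4(z+z^{-1}-2)$ and $\varrho=3+2\sqrt2$. The unit circle is mapped onto $[-\sigma,0]$, and $s(\varrho)=\sigma$. Since $\varrho^2+\varrho^{-2}=34$, we have $|s(z)|\le9\sigma$ on $|z|=\varrho^2$. Apply the three-circles theorem to $F(s(z))$ with radii $1,\varrho,\varrho^2$.
\end{proof}

\textbf{Coin collections.} Both lower bounds use distributions supported on $\{0,n\}$, with the known garbage states $\ket{\varphi_{i,j}}=\ket{j+1}$. Write $\ket{\mathsf 0}=\ket0\ket1$ and $\ket{\mathsf 1}=\ket n\ket{n+1}$. Choose $\alpha\in(0,\pi/2)$ with $\sin^2\alpha=(1+\gamma)/2$. The \emph{coin with angle $\theta$} has state $\cos(\alpha+\theta)\ket{\mathsf0}+\sin(\alpha+\theta)\ket{\mathsf1}$ and mean $g(\theta)=\sin^2(\alpha+\theta)$.

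Put $\tau=\frac14\sqrt{1-\gamma_0^2}$ and $\epsilon_0=\tau^2/2$. Since $g'(0)=\sqrt{1-\gamma^2}\ge4\tau$ and $|g''|\le2$,
\begin{equation}\label{eq:slope}
2\tau\le g'(\theta)\le1\qquad\text{for }|\theta|\le\tau.
\end{equation}
In particular, both amplitudes are positive in this range. In a \emph{coin collection}, the first $m'=\lceil m/2\rceil$ members are coins with angles $\theta_1,\dots,\theta_{m'}\in[-\tau,\tau]$. The other members, of which there are at least $m/3$, have the fixed mean $(1-\gamma)/2$.

\begin{theorem}\label{thm:Alow}
For $\gamma\le\gamma_0$ and $\epsilon\le\epsilon_0$, we have $Q_B\ge Q_A=\Omega(L/\epsilon)$.
\end{theorem}

\begin{proof}
One call to $O_A$ on a uniform superposition implements a valid $O_B$, so $Q_B\ge Q_A$.

Let $\sigma=\epsilon/\tau\le\tau/2$, and consider the coin collection in which all angles equal $\sigma-s$. It has $\gamma$-similar means at $s=\sigma$. For $s\in[-\sigma,0]$ it is $\epsilon$-far, by \eqref{eq:slope} and Lemma~\ref{lem:far} with $\zeta=1/3$ and $\Delta=2\epsilon$.

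For $i\le m'$, let $O_A$ prepare $\ket{\mathsf0}$ and then rotate the plane of $\ket{\mathsf0},\ket{\mathsf1}$ through $\alpha+\sigma-s$. This oracle and its inverse are entire in $s$, with norm at most $e^{|s|}$. Let $\psi(s)$ be the final vector of a $T$-query tester, and $P$ its accepting projector. Then $F(s)=\langle\psi(\bar s),P\psi(s)\rangle$ is entire, equals the acceptance probability for real $s$, and satisfies $|F(s)|\le e^{2T|s|}$. Lemma~\ref{lem:circles} gives $4/9\le\delta e^{18T\sigma}$. As $\delta\le1/3$, we have $\ln(4/(9\delta))\ge L/4$, and so $T\ge L/(72\sigma)$.
\end{proof}

\section{Results for Quantum Sampling Access Model}

Simulating each call to $O_A$ by $O(\sqrt m)$ calls to $O_B$, as in \cite{GXZL26}, turns Theorem~\ref{thm:Aup} into the bound $O(\sqrt m\,L/\epsilon)$. We improve on this by treating many distributions at once, and then prove the matching lower bound.

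\subsection{Upper Bound}

Fix $f$, and let $p_i$ be as in Definition~\ref{def:top}. We first implement phases that are linear in the $p_i$.

\begin{lemma}\label{lem:phase}
Fix $h\in[m]$, $H>0$ and $\xi\in(0,1/2)$. Let the basis states of a register be pairs $(B,w)$ with $B\subseteq[m]$, $|B|=h$ and $w\in[-H,H]^B$. The map $\ket{B,w}\mapsto\exp(\ii\sum_{i\in B}w_ip_i)\ket{B,w}$ can be implemented with error $\xi$ using
\[
O\bigl(H\sqrt{mh}+\sqrt{m/h}\,\log(1/\xi)\bigr)
\]
queries to $O_B$.
\end{lemma}

\begin{proof}
The event $i\in B$ has the known probability $h/m$. By Lemma~\ref{lem:bhmt}(b), a circuit controlled on $B$ prepares $h^{-1/2}\sum_{i\in B}\ket i\ket{\Psi_i}$ with $O(\sqrt{m/h})$ queries. Run this circuit, rotate a fresh qubit so that $\ket0$ has amplitude $w_if(j)/H$, and run the circuit backwards. The block in which all ancillas are zero is diagonal, with real entries $\frac1{hH}\sum_{i\in B}w_ip_i$. Apply Lemma~\ref{lem:sim} with $t=hH$.
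\end{proof}

Algorithm~\ref{alg:top} performs $R$ phase estimations for each of $N$ distributions. The coefficient $w_i$ of $p_i$ in the total phase is a sum of $R$ independent symmetric terms. It is therefore typically of order $K\sqrt R$ rather than $KR$, which makes the repetitions cheaper than separate runs.

\begin{algorithm}[H]
\caption{$\Top(f,\beta,\rho,\delta)$ with sampling access}\label{alg:top}
\begin{algorithmic}[1]
\STATE $\ell\gets\ln(3/\delta)$, $\Gamma\gets\ln(4e/\rho)$, $K\gets\lceil\pi/\beta\rceil$, $N\gets\min\{m,\lceil8\ell/\rho\rceil\}$, $r\gets\lceil\rho N/4\rceil$.
\STATE Let $R$ be the least odd integer with $R\ge8(\Gamma+\ell/r)$.
\STATE Choose a uniformly random set $S\subseteq[m]$ of size $N$.
\STATE Prepare the uniform superposition over $x\in\{-K,\dots,K\}^{S\times[R]}$.
\STATE Apply the phase $\exp(\ii\sum_{i\in S}w_ip_i)$, where $w_i=\sum_{l=1}^Rx_{i,l}$, so that the resulting state has error at most $\delta/3$.\label{step:phase}
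\STATE Measure each register $(i,l)$ in the Fourier basis, obtaining an angle in $(-\pi,\pi]$.
\STATE Let $\hat p_i$ be the median of the $R$ angles for $i$. \textbf{Return} the $r$-th largest $\hat p_i$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:topB}
Algorithm~\ref{alg:top} solves $\Top(f,\beta,\rho,\delta)$, and it can be implemented with $O\bigl((\sqrt{mL}+L)\log^2(2/\rho)/(\beta\sqrt\rho)\bigr)$ queries to $O_B$.
\end{lemma}

\begin{proof}
\textbf{Correctness.} Call $i$ \emph{high} if $p_i\ge p^{(\rho)}$. If $N=m$, then $S$ contains at least $\rho N/2$ high indices. Otherwise this holds except with probability $e^{-\rho N/8}\le\delta/3$. Since $2r-2<\rho N/2$, the set $S$ then contains at least $2r-1$ high indices.

Suppose first that Step~\ref{step:phase} is exact. The state is then a product of $NR$ states as in Lemma~\ref{lem:bhmt}(c). The measured angles are independent, and each is within $\beta$ of its $p_i$ with probability at least $3/4$. Call $i$ \emph{bad} if $|\hat p_i-p_i|>\beta$. The indices are bad independently, each with probability at most $e^{-R/8}$. So the probability that at least $r$ are bad is at most
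\[
\binom Nre^{-rR/8}\le(4e/\rho)^re^{-rR/8}\le e^{-\ell}=\delta/3.
\]
If fewer than $r$ indices are bad, the output is at most $\max_ip_i+\beta$. Moreover, at least $r$ high indices are then not bad, so the output is at least $p^{(\rho)}-\beta$. The error in Step~\ref{step:phase} adds at most $\delta/3$ to the failure probability.

\textbf{Implementation of the phase.} For uniform $x$, the $w_i$ are independent and satisfy $\E e^{tw_i}\le e^{t^2RK^2/2}$. Averaging over a centered Gaussian $t$ of variance $1/(2RK^2)$ gives $\E e^{w_i^2/(4RK^2)}\le\sqrt2$. With $W=2K\sqrt{R(N+4\ell)}$, Markov's inequality yields $\Pr[\|w\|>W]\le e^{-4\ell}$. We replace $w$ by $0$ whenever $\|w\|>W$. This changes the state by at most $2e^{-2\ell}\le\delta/6$.

Let $J=\lceil\log_2(N/r)\rceil$, and let $h_j=\min\{2^jr,N\}$ for $0\le j\le J$. Order $S$ by decreasing $|w_i|$, breaking ties by index. Let $B_j$ consist of the first $h_j$ indices, and put $B_{-1}=\emptyset$. Let $w^{(j)}\in\mathbb R^{B_j}$ agree with $w$ on $B_j\setminus B_{j-1}$ and vanish on $B_{j-1}$. The entries of $w^{(0)}$ have size at most $RK$. For $j\ge1$, those of $w^{(j)}$ have size at most $W/\sqrt{h_{j-1}}\le W\sqrt{2/h_j}$.

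For each $j$, compute $(B_j,w^{(j)})$ from $x$, apply Lemma~\ref{lem:phase} with $\xi=\delta/(6(J+1))$, and uncompute. The phases add up to $\sum_iw_ip_i$, and the total error is at most $\delta/3$.

\textbf{Complexity.} We have $N/r\le4/\rho$ and $\min\{\rho m/4,2\ell\}\le r\le3\ell$. Consequently $J+1=O(\Gamma)$, $R=O(\Gamma\ell/r)$ and $\log(1/\xi)=O(\Gamma\ell)$. The number of queries is
\[
O\Bigl(RK\sqrt{mr}+JW\sqrt m+(J+1)\sqrt{m/r}\,\log(1/\xi)\Bigr)
=O\Bigl(\Gamma^2K\bigl(\sqrt{m\ell N/r}+\ell\sqrt{m/r}\bigr)\Bigr).
\]
Here $\sqrt{m\ell N/r}\le2\sqrt{m\ell/\rho}$ and $\ell\sqrt{m/r}\le2\ell/\sqrt\rho+\sqrt{m\ell}$. Since $\ell\le2L$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:Bup}
For all parameters, $Q_B=O((\sqrt{mL}+L)/\epsilon)$, with an absolute constant.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:reduction} and~\ref{lem:topB}.
\end{proof}

\textbf{Coarse accuracy.} The next theorem shows that the condition on $\epsilon$ in \eqref{eq:main} is needed. It combines a Chebyshev polynomial test with the multi-collision schedule of \cite{LZ19}, which was also used for testing in \cite{AMSS25}.

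\begin{theorem}\label{thm:coarse}
Fix $\gamma\in(0,1)$. There is a constant $C$ such that, for all $m,n,\epsilon,\delta$,
\[
Q_B=O\Bigl(\bigl(\sqrt{mL}\,M^{-2^{-C/\sqrt\epsilon}}+L\bigr)/\epsilon\Bigr).
\]
\end{theorem}

\begin{proof}
\textbf{Reduction to moments.} Let $d=\lceil\epsilon^{-1/2}\rceil$ and $k=2d\le4/\sqrt\epsilon$. For $x\in[0,1-\gamma]$, put $P_x(t)=T_d((2t-2x-\gamma)/\gamma)^2$, where $T_d$ is the Chebyshev polynomial. If all means lie in $[x,x+\gamma]$, then $\frac1m\sum_iP_x(\mu_i)\le1$.

Now let $\mathcal D$ be $\epsilon$-far, fix any $x$, and put $\Delta_i=\frac2\gamma\operatorname{dist}(\mu_i,[x,x+\gamma])$. Mixing $D_i$ with the point mass at $0$ or at $n$ brings its mean into $[x,x+\gamma]$ at $\ell_1$ cost at most $\Delta_i$. Hence $\frac1m\sum_i\Delta_i>\epsilon$. Since $|T_d(\pm(1+\Delta))|\ge1+d^2\Delta$ for $\Delta\ge0$, we have $P_x(\mu_i)\ge4d^2\Delta_i$. Therefore $\frac1m\sum_iP_x(\mu_i)\ge4$.

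The absolute values of the coefficients of $T_d$ sum to at most $3^d$, so those of $P_x$ sum to at most $A=(12/\gamma)^k$. If each moment $\frac1m\sum_i\mu_i^j$ with $1\le j\le k$ is estimated within $1/A$, then all the averages of $P_x$ are known within $1$. We accept if some estimated average is at most $2$.

Suppose that we have a uniformly random set of $N=\lceil2A^2\ln(4k/\delta)\rceil$ indices, and $k$ independent samples of $X_i$ for each of them. Estimate the $j$-th moment by the average over this set of the product of the first $j$ samples. Apply Hoeffding's inequality once to the choice of the set and once to the samples. All estimates are then within $1/A$, except with probability $4ke^{-N/(2A^2)}\le\delta$. Note that $k^2N\le e^{C_1k}L$ for some $C_1=C_1(\gamma)$.

\textbf{Collecting the samples.} Let $C_2=C_2(\gamma)$ be large. If $\ln M\le2^{C_2k}$, then $M^{-2^{-C_2k}}\ge1/e$, and Theorem~\ref{thm:Bup} gives the claim with $C=4C_2$. Otherwise, put
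\[
z=\lfloor M^{2^{-k-1}}\rfloor,\qquad N_j=Nz^{2^{k-j}-1}\quad(0\le j\le k).
\]
For $C_2$ large enough, $z\ge2$ and $N_0\le e^{C_1k}L\sqrt M\le L(M-16)=m$.

Choose $S_0\subseteq[m]$ uniformly of size $N_0$. In round $j=1,\dots,k$, draw $N_j$ index--value pairs one at a time. Each is conditioned on its index lying in $S_{j-1}$ and not having been drawn earlier in this round. Let $S_j$ be the set of indices drawn. Since $N_j\le N_{j-1}/2$, each draw costs $O(\sqrt{m/N_{j-1}})$ queries by Lemma~\ref{lem:bhmt}(b).

The choice of indices does not depend on the sampled values. So $S_k$ is a uniform set of size $N$, with $k$ independent samples for each member. As $N_j^2/N_{j-1}=N/z$, the total cost is
\[
O\bigl(k\sqrt{mN/z}\bigr)=O\bigl(e^{C_1k/2}\sqrt{mL}\,M^{-2^{-k-2}}\bigr)=O\bigl(\sqrt{mL}\,M^{-2^{-C_2k}}\bigr).
\]
The last step uses $2^{-k-3}\ln M\ge C_1k/2$ and $k+3\le C_2k$, which hold for $C_2$ large enough.
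\end{proof}

\subsection{Lower Bound}

We keep the notation for coins from Section~\ref{sec:Alow}.

\begin{theorem}\label{thm:Blow}
Let $\gamma\le\gamma_0$, $\epsilon\le\epsilon_0$ and $k=\lfloor\frac\tau{600}\sqrt{\gamma/\epsilon}\rfloor$. Then
\[
Q_B=\Omega\Bigl(\bigl(\sqrt{mL}\,M^{-(3/4)^k}+L\bigr)/\epsilon\Bigr).
\]
In particular, $Q_B=\Omega((\sqrt{mL}+L)/\epsilon)$ when $\epsilon\le(\tau/3000)^2\gamma/(\ln\ln M)^2$. These bounds hold even if the distributions are supported on $\{0,n\}$ and the garbage states are known.
\end{theorem}

The second statement follows from the first, because then $k\ge4\ln\ln M$ and $(3/4)^k\ln M\le1$. Theorem~\ref{thm:Alow} supplies the term $L/\epsilon$. It also covers $k=0$, since $\sqrt{mL}/M\le L$. We therefore assume $k\ge1$ and set
\[
\sigma=1000\epsilon/\tau,\qquad\omega=72\sigma k^2\le\gamma\tau/5\le1/20.
\]
In the rest of this section, $C$ denotes absolute constants that may change from line to line.

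\medskip\textbf{The prior.} We work in $\mathbb C^{k+1}$ with basis $\ket0,\dots,\ket k$, regarded as a path. For $1\le j\le k$, let $r_j=\max\{j^{-2},k^{-1}\}$. Let $q_0=q_k=1$, and let $q_j=r_j$ for $0<j<k$. Then $\sum_jr_j\le3$, $\sum_jq_j\le5$ and $q_{j-1},q_j\ge r_j$. Define
\[
\chi_j=\frac1{\sqrt{r_j}}\left(\frac{\ket j}{\sqrt{q_j}}-\frac{\ket{j-1}}{\sqrt{q_{j-1}}}\right),\qquad H_j=36\sigma\,\chi_j\chi_j^\dagger,
\]
so that
\begin{equation}\label{eq:Hj}
\|H_j\|\le72\sigma/r_j^2=72\sigma\min\{j^4,k^2\}.
\end{equation}
Let $\Ho$ and $\He$ be the sums of the $H_j$ over odd and even $j$, and let $H=\Ho+\He$. The terms of each sum have disjoint supports, so $\|\Ho\|,\|\He\|\le\omega$. With $\Pi=\ket0\!\bra0$, put
\[
U_s=e^{-\ii\Ho}\,e^{-\ii\He}\,e^{\ii s\Pi}\qquad(s\in\mathbb C).
\]
For real $s$, choose an orthonormal eigenbasis of the unitary $U_s$. The prior $\nu_s$ picks an eigenvector $v$ with probability $|v_k|^2$ and returns its eigenphase $\theta\in(-\pi,\pi]$. Thus the parameter acts at one end of the path, and the prior is read off at the other end.

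\begin{lemma}\label{lem:prior}
For $s\in[-\sigma,\sigma]$, form a coin collection whose angles are drawn independently from $\nu_s$. If $s\le0$, it always has $\gamma$-similar means. If $s=\sigma$, it is $\epsilon$-far with probability at least $1/120$.
\end{lemma}

\begin{proof}
Since $\|U_s-I\|\le3\omega$, every eigenphase satisfies $|\theta|\le\frac\pi2\cdot3\omega\le\gamma\tau$. So \eqref{eq:slope} applies.

Write $G_1=-\Ho$, $G_2=-\He$, $G_3=s\Pi$ and $Z_a=e^{\ii G_a}-I$. Then
\[
U_s-I=Z_1+Z_2+Z_3+Z_1Z_2+Z_2Z_3+Z_1e^{\ii G_2}Z_3.
\]
For every vector $v$, we have $\|Z_av\|=\|Z_a^\dagger v\|\le\|G_av\|$ and $|\langle v,(Z_a-\ii G_a)v\rangle|\le\frac12\|G_av\|^2$. Using $\|G_a\|\le1/3$, we obtain
\[
\Bigl|\Bigl\langle v,\Bigl(U_s-I-\ii\sum_aG_a\Bigr)v\Bigr\rangle\Bigr|\le\frac12\Bigl(\sum_a\|G_av\|\Bigr)^2\le\frac32\sum_a\|G_av\|^2\le\frac12\sum_a\langle v,|G_a|v\rangle.
\]
Taking imaginary parts gives
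\begin{equation}\label{eq:sandwich}
-\tfrac32H+\bigl(s-\tfrac{|s|}2\bigr)\Pi\ \preceq\ \im U_s\ \preceq\ -\tfrac12H+\bigl(s+\tfrac{|s|}2\bigr)\Pi.
\end{equation}
The eigenvalues of $\im U_s$ are the numbers $\sin\theta$. For $s\le0$ they are nonpositive, so all angles lie in $[-\gamma\tau,0]$. By \eqref{eq:slope}, all means then lie in $[(1-\gamma)/2,(1+\gamma)/2]$.

Now let $s=\sigma$. The vector $\sum_j\sqrt{q_j}\ket j$ lies in the kernel of $H$, has entry $1$ at $\ket0$, and has squared norm at most $5$. By the left inequality in \eqref{eq:sandwich}, some unit eigenvector $v$ in our basis has $\sin\theta\ge\sigma/10$. The right inequality gives
\[
\sigma/10\le-\tfrac12\langle v,Hv\rangle+\tfrac32\sigma|v_0|^2.
\]
Hence $|v_0|^2\ge1/15$ and $\langle v,Hv\rangle\le3\sigma|v_0|^2$. By telescoping and the Cauchy--Schwarz inequality,
\[
|v_k-v_0|^2=\Bigl|\sum_j\sqrt{r_j}\,\langle\chi_j,v\rangle\Bigr|^2\le\frac{3\langle v,Hv\rangle}{36\sigma}\le\frac{|v_0|^2}4.
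\]
So $|v_k|^2\ge1/60$, and each angle is at least $\sigma/10$ with probability at least $1/60$.

The fraction of such angles lies in $[0,1]$ and has expectation at least $1/60$. It is therefore at least $1/120$ with probability at least $1/120$. In that event, Lemma~\ref{lem:far} applies with $\zeta=1/240$ and $\Delta=\tau\sigma/5=200\epsilon$.
\end{proof}

\textbf{Weights on the path.} Define
\[
u=1+(3/4)^k\ln M,\qquad\lambda_j=\exp\bigl(-u(4/3)^j\bigr),\qquad\Lambda=\sum_{j=0}^k\lambda_j\ket j\!\bra j,\qquad\kappa=\sigma^2e^{2u}.
\]
Then $0<\lambda_j<1$ and $m\lambda_k\le m/M\le L$. The next lemma is uniform in $k$, because the weights decay much faster than the bounds $72\sigma j^4$ in \eqref{eq:Hj} grow. This uniformity is what avoids logarithmic losses.

\begin{lemma}\label{lem:site}
Let $c\in[-1,1]$ and $s\in\mathbb C$ with $|s|\le9\sigma$. For either sign, $E=e^{c\Lambda}U_s^{\pm1}e^{-c\Lambda}-U_0^{\pm1}$ satisfies $\|E\|\le C$ and $E^\dagger E\preceq C\kappa\Lambda$.
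\end{lemma}

\begin{proof}
The first claim follows from $\|\Lambda\|\le1$ and $\|U_s^{\pm1}\|\le e^{9\sigma}$.

The matrices $e^{\pm\ii\Ho}$ and $e^{\pm\ii\He}$ are tridiagonal. So the $(j,l)$ entries of $U_s^{\pm1}$ and of $E$ vanish when $|j-l|>2$, and $\|Ev\|^2\le5\sum_{j,l}|E_{jl}|^2|v_l|^2$. It thus suffices to show that $|E_{jl}|^2\le C\kappa\lambda_l$ for $|j-l|\le2$. Split
\[
E=e^{c\Lambda}(U_s^{\pm1}-U_0^{\pm1})e^{-c\Lambda}+\bigl(e^{c\Lambda}U_0^{\pm1}e^{-c\Lambda}-U_0^{\pm1}\bigr).
\]
We have $U_s-U_0=(e^{\ii s}-1)U_0\Pi$ and $U_s^{-1}-U_0^{-1}=(e^{-\ii s}-1)\Pi U_0^{-1}$. The entries of the first part therefore have size at most $C\sigma$, and they vanish unless $l\le2$. For such $l$, we have $\kappa\lambda_l\ge\sigma^2e^{2u-16u/9}\ge\sigma^2$, as required.

The second part has entries $(U_0^{\pm1})_{jl}\,(e^{c(\lambda_j-\lambda_l)}-1)$, which vanish for $j=l$. For $j\ne l$, \eqref{eq:Hj} gives
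\[
|(U_0^{\pm1})_{jl}|\le\|(U_0^{\pm1}-I)\ket l\|\le\|\Ho\ket l\|+\|\He\ket l\|\le144\sigma(l+1)^4.
\]
Since $j\ge l-2$, we also have $|e^{c(\lambda_j-\lambda_l)}-1|\le2\max\{\lambda_j,\lambda_l\}\le2\lambda_l^{9/16}$. The squared modulus of the entry is at most
\[
C\sigma^2(l+1)^8\lambda_l^{9/8}\le C\sigma^2\lambda_l\cdot(l+1)^8e^{-(4/3)^l/8}\le C\kappa\lambda_l.\qedhere
\]
\end{proof}

\textbf{The oracle.} For a coin collection, the state $\ket\psi=m^{-1/2}\sum_i\ket i\ket{\Psi_i}$ is orthogonal to $\ket{\vec0}$, by our choice of garbage states. We take $O_B$ to be the reflection
\[
O_B=I-(\ket{\vec0}-\ket\psi)(\bra{\vec0}-\bra\psi),
\]
which exchanges $\ket{\vec0}$ and $\ket\psi$. Since it is its own inverse, we may assume that every query is a controlled call to $O_B$.

\begin{lemma}\label{lem:growth}
Consider an algorithm that makes $T\ge1$ queries. For $s\in[-\sigma,\sigma]$, let $F(s)$ be its rejection probability on the random collection of Lemma~\ref{lem:prior}. Then $F$ extends to an entire function, and
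\[
|F(s)|\le\exp\bigl(2+2L+C\kappa T^2/m\bigr)\qquad\text{for }s\in\mathbb C,\ |s|\le9\sigma.
\]
\end{lemma}

\begin{proof}
\textbf{Purification.} The vectors $\ket\pm=e^{\pm\ii\alpha}(\ket{\mathsf0}\mp\ii\ket{\mathsf1})/\sqrt2$ are orthonormal, and the coin with angle $\theta$ has state $(e^{\ii\theta}\ket++e^{-\ii\theta}\ket-)/\sqrt2$. Introduce an environment $(\mathbb C^{k+1})^{\otimes m'}$, and let a superscript $(i)$ denote action on its $i$-th factor. Define a map from the environment to the query registers and the environment by
\[
V_s=\Bigl(\ket{\vec0}-\frac1{\sqrt m}\sum_{i>m'}\ket i\ket{\Psi_i}\Bigr)\otimes I-\frac1{\sqrt{2m}}\sum_{i\le m'}\sum_\pm\ket i\ket\pm\otimes(U_s^{\pm1})^{(i)}.
\]
The operator $\cO_s=I-V_sV_{\bar s}^\dagger$ is entire in $s$. Run the algorithm with measurements deferred, with $\cO_s$ in place of $O_B$, and with the environment initially in $\ket k^{\otimes m'}$. Let $\phi_t(s)$ be the joint vector after $t$ queries and the unitary that follows them.

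For $s\in[-\sigma,\sigma]$, the operator $\cO_s$ is block diagonal in the product eigenbasis of $U_s$. The block with eigenphases $\theta_1,\dots,\theta_{m'}$ is the oracle $O_B$ for those angles, and the initial environment gives the blocks the distribution $\nu_s^{\otimes m'}$. With $P$ the rejecting projector, it follows that $F(s)=\langle\phi_T(\bar s),P\phi_T(s)\rangle$. This formula is entire in $s$. It remains to show that, for $|s|\le9\sigma$,
\begin{equation}\label{eq:goal}
\|\phi_T(s)\|\le\exp(1+L+C\kappa T^2/m).
\end{equation}

\textbf{Conjugating a query.} Let $\cN=I+\sum_{i\le m'}\Lambda^{(i)}$, extended by the identity to the registers of the algorithm. Fix $c\in[0,1]$, and put $X=e^{c\cN}V_se^{-c\cN}$ and $Y=e^{-c\cN}V_{\bar s}e^{c\cN}$. Then
\begin{equation}\label{eq:split}
e^{c\cN}\cO_se^{-c\cN}=I-XY^\dagger=\cO_0-(X-V_0)Y^\dagger-V_0(Y-V_0)^\dagger.
\end{equation}
Both $X-V_0$ and $Y-V_0$ have the form $-(2m)^{-1/2}\sum_{i,\pm}\ket i\ket\pm\otimes E_\pm^{(i)}$, with $E_\pm$ as in Lemma~\ref{lem:site}. The vectors $\ket i\ket\pm$ are orthonormal, and $\|V_0\|=\sqrt2$. Hence $\|X\|,\|Y\|\le C$, and for every $v$,
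\begin{equation}\label{eq:relative}
\|(X-V_0)v\|,\ \|(Y-V_0)v\|\le C\sqrt{\kappa/m}\,\|\cN^{1/2}v\|.
\end{equation}

Let $Z$ be $Y^\dagger$ or $V_0^\dagger$. Each term of $Z$ acts on at most one factor of the environment, so it changes the eigenvalue of $\cN$ by less than $1$. For integers $h\ge1$, let $P_h$ be the spectral projector of $\cN$ onto $[h,h+1)$. Then $P_hZP_{h'}=0$ for $|h-h'|\ge2$, and therefore
\begin{equation}\label{eq:band}
\|\cN^{1/2}Zv\|^2\le\|Z\|^2\sum_h(h+1)\sum_{|h'-h|\le1}\|P_{h'}v\|^2\le6\|Z\|^2\|\cN^{1/2}v\|^2.
\end{equation}

\textbf{The cost of one query.} We claim that
\begin{equation}\label{eq:step}
\bigl\|e^{-\cN/(2T)}\,e^{c\cN}\cO_se^{-c\cN}\,e^{-\cN/(2T)}\bigr\|\le1+C\kappa T/m.
\end{equation}
Let $a,b$ be unit vectors. Put $a'=e^{-\cN/(2T)}a$ and $y_a=\|\cN^{1/2}a'\|$, and define $b'$ and $y_b$ likewise. The inequality $(1+x)e^{-x}\le1$ gives $\|a'\|^2\le1-y_a^2/T$, and the same holds for $b$. The operator $\cO_0$ is unitary, so \eqref{eq:split}, \eqref{eq:relative} and \eqref{eq:band} yield
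\begin{align*}
|\langle a',e^{c\cN}\cO_se^{-c\cN}b'\rangle|
&\le\|a'\|\|b'\|+\|(X-V_0)Y^\dagger b'\|+\|(Y-V_0)V_0^\dagger a'\|\\
&\le1-\frac{y_a^2+y_b^2}{2T}+C\sqrt{\kappa/m}\,(y_a+y_b).
\end{align*}
Maximizing over $y_a$ and $y_b$ proves \eqref{eq:step}. The bound also holds for a controlled query, since the additional block is the contraction $e^{-\cN/T}$.

\textbf{Summing over queries.} The operator $\cN$ commutes with the unitaries of the algorithm. Applying \eqref{eq:step} with $c=1-(t-\frac12)/T$ gives, for $1\le t\le T$,
\[
\|e^{(1-t/T)\cN}\phi_t(s)\|\le(1+C\kappa T/m)\,\|e^{(1-(t-1)/T)\cN}\phi_{t-1}(s)\|.
\]
Initially, $\|e^{\cN}\phi_0(s)\|=e^{1+m'\lambda_k}\le e^{1+L}$. Chaining the $T$ inequalities proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Blow}]
For odd $R$, the majority of $R$ runs of a tester errs with probability at most $(4\delta(1-\delta))^{R/2}$. This is at most $\delta^{R/20}$ for $\delta\le1/3$. So there is a tester with $T=401Q_B$ queries and failure probability at most $\delta^{20}$.

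By Lemma~\ref{lem:prior}, its rejection probability satisfies $F(s)\le\delta^{20}$ on $[-\sigma,0]$, and $F(\sigma)\ge\frac23\cdot\frac1{120}=\frac1{180}$. Lemmas~\ref{lem:circles} and~\ref{lem:growth} give
\[
180^{-2}\le\exp\bigl(-20L+2+2L+C\kappa T^2/m\bigr).
\]
Since $L\ge1$, we get $C\kappa T^2/m\ge18L-13\ge5L$. Finally, $\sqrt\kappa=e\,\sigma M^{(3/4)^k}$ and $\sigma=1000\epsilon/\tau$. Hence $T=\Omega(\sqrt{mL}\,M^{-(3/4)^k}/\epsilon)$.
\end{proof}

\section{Conclusions}

For $\gamma$ bounded away from $1$, we determined the quantum complexity of testing similar means up to constant factors, at every confidence level. The result covers all small $\epsilon$ in the query model, and $\epsilon\le c\gamma/(\ln\ln M)^2$ in the sampling model. Majority voting is optimal in the first model. In the second it loses a factor of order $\min\{\sqrt L,\sqrt m\}$.

Outside this range our sampling bounds are less precise. For fixed $\gamma$, they leave open the constant in the double exponent of \eqref{eq:all}. They need not match when $\gamma$ tends to zero together with $\epsilon$, for instance when $\gamma=\Theta(\epsilon)$. We have also not determined the dependence on $1-\gamma$ as $\gamma\to1$.

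\end{document}
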